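\documentclass[10pt,onecolumn,notitlepage,aps,pra,nofootinbib]{revtex4-1}
\usepackage[hmargin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Funding without projects: from one half to three quarters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Navascu\'es and Budroni showed that, if research units have concave, non-decreasing productivity functions vanishing at zero, then equalizing their output per euro yields at least one half of the maximal total productivity. We raise this guarantee to three quarters, for any number $N$ of units and arbitrary lower and upper bounds on their budgets, by equalizing instead the output per euro that each unit would have with three times its funds. Under this rule no coalition gains funds by understating its productivity functions. If a gain by a factor $\gamma\geq1$ is tolerated, the guarantee rises to $1-(1+\sqrt\gamma)^{-2}$. For time-independent productivity functions and noise of bounded variance, we give a randomized policy that sees only declared outputs and, with honest units, attains these guarantees in expectation in the limit of many grant calls. In the same limit, which is approached very slowly, no coalition multiplies its funds by more than $\gamma$ by hiding or delaying results. Finally, we show that, when individual budgets are unrestricted, these values are the best possible for such secure policies: $3/4$ is exactly optimal for every $N\geq2$, and the general bound is optimal up to $1/N$.
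\end{abstract}

\maketitle

\section{Introduction}

An agency that funds research on the strength of past results has to decide how results are converted into money. Navascu\'es and Budroni \cite{NB} made this a mathematical problem. In their model, a research unit $i$ that holds $x$ euros during a term produces an amount $g_i(x)$ of science, where $g_i$ is a concave function which nobody knows. The agency divides a budget $X$ at every grant call and wishes to maximize the total output.

Their simplest policy is the \emph{rule of three}, which makes the funds of each unit proportional to its latest output. At a fixed point all funded units have the same output per euro. Theorem~1 of \cite{NB} states that equalizing these rates, possibly under caps on the individual budgets, gives at least one half of the optimal productivity, and an example shows that this allocation can indeed lose the other half. The rule has a further virtue: in a large, stationary, noiseless population, a single unit cannot raise its long-run funds by keeping results secret or publishing them late.

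If all units are honest, the missing half can be recovered under regularity assumptions by optimization methods based on marginal returns \cite{NB,FMP}. Marginal returns are easy to fake, however. A unit that hides results whenever its budget is small will appear to make excellent use of extra money. The question is therefore how much of the optimum can be guaranteed by a scheme that does not reward concealment.

We show that the answer is three quarters. In the simplest case, the new allocation is the solution of
\begin{equation}
x_i=X\,\frac{g_i(3x_i)}{\sum_j g_j(3x_j)}.
\label{intro}
\end{equation}
Each unit is thus paid in proportion to what it would produce with a tripled budget. This rule is one end of a family. For each $\gamma\geq 1$ we find a rule under which concealment multiplies the funds of a unit, or of a coalition, by at most $\gamma$, and which guarantees the fraction
\begin{equation}
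\rho_\gamma=1-\frac{1}{(1+\sqrt\gamma)^2}
\label{frontier}
\end{equation}
of the optimum. For time-independent productivity functions, both properties can be attained asymptotically by a randomized policy that knows nothing about the functions, the productivity guarantee then holding in expectation. Conversely, with unrestricted individual budgets, no policy with this level of security guarantees more than $\rho_\gamma+1/N$ for $N$ units, or more than $3/4$ when $\gamma=1$.

The factor $1/2$ is familiar from game theory. It is the worst-case efficiency of equilibria in valid utility games \cite{Vetta}, in the model of scientific credit of Kleinberg and Oren \cite{KO}, and in some non-atomic allocation games \cite{CD}. In such games it can often be improved by redesigning the rewards, for instance to $1-1/e$ for covering games \cite{Gairing}; see also \cite{KO,PCM}. These designs use the shape of the welfare functions, which our agency does not know. Johari and Tsitsiklis \cite{JT} obtained the constant $3/4$ for a different problem, in which users pay for a resource in a proportional auction. Closest to our setting are the funding games of Bar-Noy \emph{et al.} \cite{BarNoy}, where agents with diminishing returns can understate their values but cannot overstate them, an instance of partial verification \cite{GL}. They prove a price of anarchy of $2$ for one round of requests and $1+1/k$ for $k$ rounds. Those bounds concern the equilibria of a game in which agents know their valuations and choose what to request, whereas we require that full disclosure be optimal. To our knowledge, neither rule (\ref{intro}) nor the trade-off (\ref{frontier}) has appeared before.

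Several of our tools are borrowed. The factor $\gamma$ is an incentive ratio in the sense of \cite{CDZ}. The productivity bound is obtained by summing one inequality per unit, as is customary for the price of anarchy \cite{CSS,Rough}. Our secure policy uses long review periods, as in repeated agency problems \cite{Radner}, and rounding with a random offset, as in reproducible learning \cite{ILPS}.

Sect.~\ref{model} recalls the model. In Sect.~\ref{alloc} we define the new allocations and bound their productivity, and in Sect.~\ref{policies} we explain how an agency can find them. Sect.~\ref{dishonest} deals with dishonest players and contains the secure policy and the matching impossibility result. Limitations are discussed in Sect.~\ref{discussion}. All proofs are in the appendices.

\section{Productivity functions and funding conditions}
\label{model}

We use the model of \cite{NB}. There are $N\geq2$ research units, or players. A \emph{productivity function} is a function $g:[0,\infty)\to[0,\infty)$ such that
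\begin{itemize}
\item[(a)] $g(0)=0$;
\item[(b)] $g$ is non-decreasing;
\item[(c)] $g$ is concave.
\end{itemize}
We assume no smoothness, and a jump at the origin is allowed. On $(0,\infty)$ the function $g$ is continuous, its right derivative $g'$ is finite and non-increasing, and its \emph{average rate} $f(x)=g(x)/x$ is continuous and non-increasing. A \emph{population} is a list $g_1,\dots,g_N$ of productivity functions.

The admissible configurations of funds form the set
\begin{equation}
B=\Big\{\bar x:\ \sum_i x_i=X,\quad X_i^-\leq x_i\leq X_i^+\ \text{ for all } i\Big\},
\end{equation}
where $X_i^-\geq0$. We suppose that $B$ has more than one point, as otherwise there is nothing to decide. Tightening the bounds if necessary, which does not change $B$, we also suppose that $[X_i^-,X_i^+]$ is exactly the range of $x_i$ on $B$. In particular, $\sum_iX_i^-<X<\sum_iX_i^+$. The funding conditions are \emph{free} if $X_i^-=0$ and $X_i^+=X$ for all $i$. We write
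\begin{equation}
g(\bar x)=\sum_i g_i(x_i),\qquad g^\star(X)=\sup_{\bar x\in B}g(\bar x).
\end{equation}

\section{Fund allocation beyond one half}
\label{alloc}

The outputs observed at one configuration say little about its quality. Suppose that each player holds $X/N$ euros and produces one unit of science. It may be that the players are identical, and then the configuration is optimal. It may also be that one player is linear and the others need almost no money, and then the optimum is close to $2N-1$. To tell these cases apart, the agency has to look at other budgets. We will let it look at larger ones.

Fix two numbers $1\leq\tau\leq t$, and define the \emph{score} of player $i$ at budget $x>0$ by
\begin{equation}
\phi_i(x)=\max\big\{f_i(tx),\ \min\{g_i'(x),\,f_i(\tau x)\}\big\}.
\label{score}
\end{equation}
This is the marginal productivity, clipped so that
\begin{equation}
f_i(tx)\leq\phi_i(x)\leq f_i(\tau x).
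\label{sandwich}
\end{equation}
The score is non-negative and non-increasing in $x$. For $\tau=t$ the derivative drops out and $\phi_i(x)=f_i(tx)$.

We call $\bar x\in B$ \emph{balanced} if there is a number $\lambda\geq0$ such that, for all $i$,
\begin{equation}
\phi_i(a)\geq\lambda\ \text{ for } a\in(X_i^-,x_i),\qquad
\phi_i(b)\leq\lambda\ \text{ for } b\in(x_i,X_i^+).
\label{balanced}
\end{equation}
In words, the money goes where the score is highest. Balanced configurations always exist. In Appendix~\ref{appExist} we construct the one in which ties are resolved in favor of the player with the smaller index, and we denote it by $\bar x^\natural$.

\begin{theo}
\label{main}
For any population, any funding conditions and any $1\leq\tau\leq t$, every balanced configuration $\bar x$ satisfies
\begin{equation}
g(\bar x)\geq\min\left\{\frac{t}{1+t},\ \frac{4\tau}{(1+\tau)^2}\right\}g^\star(X).
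\label{mainBound}
\end{equation}
In particular, for $\tau=t=3$,
\begin{equation}
g(\bar x)\geq\frac34\,g^\star(X).
\end{equation}
\end{theo}

The proof is given in Appendix~\ref{appMain}. For $\tau=t=1$, condition (\ref{balanced}) is the equalization of average rates, and we recover Theorem~1 of \cite{NB}, now with lower bounds on the budgets as well. For $\tau=t$, the first term in (\ref{mainBound}) increases with $t$ and the second decreases. They meet at $t=3$.

More generally, given $\gamma\geq1$, we call \emph{$\gamma$-rule} the map from populations to configurations $\bar x^\natural$ with parameters
\begin{equation}
\tau=1+\frac{2}{\sqrt\gamma},\qquad t=\gamma\tau=\gamma+2\sqrt\gamma.
\label{param}
\end{equation}
Since $1+t=(1+\sqrt\gamma)^2$ and $(\tau-1)/(\tau+1)=1/(1+\sqrt\gamma)$, both terms in (\ref{mainBound}) equal the number $\rho_\gamma$ of Eq.~(\ref{frontier}). The $1$-rule is the case $\tau=t=3$.

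\subsection*{Example}

The constant $1/2$ is shown to be tight in \cite{NB} by taking $g_1(x)=1$ for $x>0$ and $g_2(x)=x$, under free funding conditions. With $X=1$ we have $g^\star(X)=2$, but equal average rates send all the money to the first player, for an output of $1$. The $1$-rule requires $1/(3x_1)=1$ instead, so it selects $(1/3,2/3)$ and obtains $5/3$. If we change $g_2$ to $\min\{x,1\}$, it selects $(1/2,1/2)$ and obtains $3/2$, exactly three quarters of the optimum.

\section{Funding policies}
\label{policies}

An agency is not handed the functions $g_i$. It awards funds $\bar x^k\in B$ at call $k=1,2,\dots$ and then observes what the players declare. A \emph{policy} is any procedure, possibly randomized and with unlimited memory, that chooses $\bar x^k$ from the previous awards and declarations.

We take the productivity functions to be time-independent, but we allow noise. The output $g_i^k\geq0$ of player $i$ in term $k$ is a random variable which, conditionally on the past and on all the random draws of the agency, has mean $g_i(x_i^k)$ and variance at most some constant $\sigma^2$. A player is \emph{honest} if it declares $g_i^k$ at the end of each term $k$. We say that a policy has \emph{efficiency} $\rho$ if, for every population of honest players,
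\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\langle g(\bar x^k)\rangle\geq\rho\,g^\star(X),
\label{efficiency}
\end{equation}
where $\langle\cdot\rangle$ denotes expectation.

Under free funding conditions and without noise, a small change in the rule of three is enough to reach the value $3/4$. The agency keeps a reference configuration $\bar x$ and updates it by
\begin{equation}
x_i\ \longmapsto\ X\,\frac{g_i(z_i)}{\sum_jg_j(z_j)},\qquad z_i=\min\{3x_i,X\}.
\label{tripled}
\end{equation}
We call this the \emph{tripled rule of three}. It needs neither derivatives nor a learning rate.

\begin{prop}
\label{conv}
Assume free funding conditions. Suppose that no $g_i$ vanishes identically and that, for some $\alpha\in[0,1)$, we have $g_i(cx)\leq c^\alpha g_i(x)$ for all $i$, $x\geq0$ and $c\geq1$. Then, from any configuration with positive entries, iteration (\ref{tripled}) converges exponentially fast to a configuration with productivity at least $\frac34g^\star(X)$. With honest players and no noise, the data for one update can be gathered in at most five calls, each with total budget $X$.
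\end{prop}

The proof is in Appendix~\ref{appConv}. The hypothesis covers all power functions $A_ix^{\alpha_i}$ with $A_i>0$ and $0<\alpha_i<1$. If the agency awards the reference configuration between updates, and updates it infinitely often but with vanishing frequency, the measuring calls have no effect on the long-run average productivity.

This policy has a weakness: a player can save up results for the call in which it is measured. We next show that the weakness can be removed with no loss of efficiency.

\section{Dishonest players}
\label{dishonest}

\subsection{Understated productivity functions}

A player with productivity function $g_i$ can pass for one with any function $h_i\leq g_i$, simply by discarding results. The next theorem, proven in Appendix~\ref{appStatic}, limits what can be gained in this way.

\begin{theo}
\label{static}
Let $C$ be any set of players. Let $\{g_i\}$ and $\{h_i\}$ be populations with $h_i\leq g_i$ for $i\in C$ and $h_i=g_i$ for $i\notin C$. Under any funding conditions, the configurations $\bar x^\natural(g)$ and $\bar x^\natural(h)$ selected by the $\gamma$-rule satisfy
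\begin{equation}
\sum_{i\in C}x_i^\natural(h)\leq\gamma\sum_{i\in C}x_i^\natural(g).
\end{equation}
\end{theo}

Under the $1$-rule, then, understatement does not pay even for a coalition whose members pool their funds.

\subsection{A secure policy}

Over many calls a player can also postpone results. Following \cite{NB}, we let a dishonest player $i$ start with an arbitrary finite stock $s_i\geq0$ of undeclared results, unknown to the agency. It may declare any amounts $d_i^k\geq0$ such that
\begin{equation}
\sum_{l=1}^kd_i^l\leq s_i+\sum_{l=1}^kg_i^l\qquad\text{for all }k.
\label{declare}
\end{equation}
Write $x_i^k$ for the awards when everyone is honest and $\tilde x_i^k$ for the awards in the presence of cheating. A policy is \emph{$\gamma$-secure} if, for every population, every player $i$ and every stock and strategy of that player, the others being honest,
\begin{equation}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\big(\langle\tilde x_i^k\rangle-\gamma\langle x_i^k\rangle\big)\leq0.
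\label{secure}
\end{equation}
For $\gamma=1$, this is the property established in \cite{NB} for the rule of three in a large stationary population.

Our secure policy, the \emph{audit scheme}, measures each player for so long that its savings become irrelevant. It is defined as follows.

\begin{enumerate}
\item The calls are divided into consecutive \emph{stages} $n=1,2,\dots$. Stage $n$ consists of $n$ consecutive \emph{windows}. Each of these consists of $N(n+1)$ consecutive \emph{slots}, labeled $(i,r)$ with $1\leq i\leq N$ and $0\leq r\leq n$. A slot of stage $n$ that is preceded by $T$ calls in total lasts $2^n(T+1)$ calls.

\item The agency draws $\omega$ uniformly from $[0,1]$. Independently, it picks one window of each stage uniformly at random. This window is the \emph{audit} of the stage.

\item Throughout slot $(i,r)$ of the audit of stage $n$, the agency awards a configuration in $B$, fixed in advance, in which player $i$ receives
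\begin{equation}
q^n_{i,r}=X_i^-+\frac rn\,(X_i^+-X_i^-).
\end{equation}
Let $D^n_{i,r}$ be the average declaration of player $i$ over that slot.

\item The averages are rounded with the non-decreasing function
\begin{equation}
R_n(v)=\max\left\{0,\ \frac{\lfloor nv+\omega\rfloor-1}{n}\right\}.
\end{equation}
Let $h_i^n$ be the smallest productivity function with $h_i^n(q^n_{i,r})\geq R_n(D^n_{i,r})$ whenever $q^n_{i,r}>0$. It exists because a steep linear function meets these constraints and pointwise infima preserve (a)--(c).

\item In all windows of stage $n+1$ other than its audit, the agency awards the configuration that the $\gamma$-rule selects for the population $\{h_i^n\}$.
\end{enumerate}

\begin{theo}
\label{audit}
Let $\gamma\geq1$. For any funding conditions and any population with time-independent productivity functions and noise of bounded variance, the audit scheme has the following properties.
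\begin{enumerate}
\item[(i)] If all players are honest, then $\liminf_{k\to\infty}\langle g(\bar x^k)\rangle\geq\rho_\gamma\,g^\star(X)$.
\item[(ii)] Let the players in a set $C$ follow arbitrary strategies obeying (\ref{declare}), the others being honest. Compare this with the honest run in which the agency makes the same random draws. With probability one,
\begin{equation}
\sum_{i\in C}\tilde x_i^k\leq\gamma\sum_{i\in C}x_i^k\qquad\text{for all sufficiently large }k.
\end{equation}
\end{enumerate}
In particular, the audit scheme is $\gamma$-secure and has efficiency $\rho_\gamma$.
\end{theo}

Appendix~\ref{appAudit} contains the proof. Unlike the security analysis of the rule of three in \cite{NB}, it covers coalitions and noise, and it requires neither a large population nor curvature at the origin.

\subsection{The limits of secure policies}

One might hope that a more ingenious policy would do better. The following result, proven in Appendix~\ref{appLimit}, shows that there is essentially no room left.

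\begin{theo}
\label{limit}
Consider $N\geq2$ players under free funding conditions, and a $\gamma$-secure policy with efficiency $\rho$. Then
\begin{equation}
\rho\leq\rho_\gamma+\frac1N.
\end{equation}
If $\gamma=1$, then $\rho\leq3/4$. Both bounds hold even if efficiency and security are required only for continuous productivity functions, without noise or initial stocks.
\end{theo}

By Theorems~\ref{audit} and~\ref{limit}, the highest efficiency of a $1$-secure policy under free funding conditions is exactly $3/4$, for every $N\geq2$. For $\gamma$-secure policies it tends to $\rho_\gamma$ as $N$ grows. An agency that wants a guarantee of $99\%$ for communities of all sizes must therefore accept $\gamma\geq81$.

\section{Discussion}
\label{discussion}

\subsection{Time scales}

The audit scheme shows that the value $\rho_\gamma$ can be attained, but it is far too slow for practical use. Its productivity guarantee also holds only in expectation. A given late call is unlikely to fall in an audit, yet every run contains infinitely many audits, each longer than the whole of its past. The tripled rule of three converges quickly, but we claim no security for it against delayed publication. We do not know whether a $1$-secure policy can reach $3/4$ deterministically or on a realistic time scale, nor what is possible when the productivity functions change with time.

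\subsection{Scope of the guarantees}

All our bounds concern the worst case. On a particular population the $1$-rule may be less productive than the equalization of average rates. The dishonesty that we consider is that of Eq.~(\ref{declare}): players may hide or delay their own results, but they cannot invent results, pass them to one another or influence their evaluation. Finally, for $\gamma>1$ we have located the optimal efficiency for $N$ players only within the interval $[\rho_\gamma,\rho_\gamma+1/N]$.

\section{Conclusion}

The loss of one half of the productivity is a feature of the rule of three, and resistance to concealment does not require it. Judging each unit by its average rate at three times its budget reduces the worst-case loss to one quarter, under the same assumptions on the productivity functions. With free funding conditions, no secure policy avoids this last quarter. It can be reduced only by letting concealment pay, at the rate given for large communities by Eq.~(\ref{frontier}).

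\appendix

\section{Existence of balanced configurations}
\label{appExist}

\begin{lemma}
\label{exist}
There is a balanced configuration $\bar x=\bar x^\natural$ with the following property. If $i\neq j$, $a\in(X_i^-,x_i)$ and $b\in(x_j,X_j^+)$, then $\phi_i(a)\geq\phi_j(b)$, and equality implies $i<j$.
\end{lemma}

\begin{proof}
For $\lambda\geq0$, let $u_i(\lambda)$ be $X_i^-$ plus the length of the set $\{a\in(X_i^-,X_i^+):\phi_i(a)>\lambda\}$. Define $v_i(\lambda)$ in the same way with $\phi_i(a)\geq\lambda$. Both sets are initial segments of $(X_i^-,X_i^+)$, because $\phi_i$ is non-increasing. The function $u_i$ is non-increasing and right-continuous, and it tends to $X_i^-$ as $\lambda\to\infty$. Its left limit at $\lambda>0$ is $v_i(\lambda)$, and $v_i(0)=X_i^+$.

Since $\sum_iX_i^-<X$, there is a smallest $\lambda\geq0$ with $\sum_iu_i(\lambda)\leq X$. For this value, $\sum_iv_i(\lambda)\geq X$. Start from $x_i=u_i(\lambda)$ and raise $x_1$ towards $v_1(\lambda)$, then $x_2$ towards $v_2(\lambda)$, and so on, stopping when the total is $X$. The result satisfies $u_i(\lambda)\leq x_i\leq v_i(\lambda)$, and hence (\ref{balanced}).

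For $a$ and $b$ as in the statement, $\phi_i(a)\geq\lambda\geq\phi_j(b)$. If both scores equal $\lambda$, then $x_i>a\geq u_i(\lambda)$ and $x_j<b\leq v_j(\lambda)$. So $x_i$ was raised although $x_j$ had not reached $v_j(\lambda)$, which forces $i<j$.
\end{proof}

\section{Proof of Theorem \ref{main}}
\label{appMain}

The idea is that an average rate at a larger budget can replace the derivative in the tangent inequality, at the cost of a constant factor.

\begin{lemma}
\label{tangent}
Let $g$ be a productivity function, $x>0$ and $\tau,t\geq1$. Then
\begin{align}
g(y)&\leq\frac{(1+\tau)^2}{4\tau}\,g(x)+f(\tau x)(y-x)&&\text{for }y\geq x,\label{up}\\
g(y)&\leq\frac{1+t}{t}\,g(x)+f(tx)(y-x)&&\text{for }0\leq y<x.\label{down}
\end{align}
\end{lemma}

\begin{proof}
Changing the unit of money, we take $x=1$. Put $v=g(1)$. If $v=0$, then $g$ vanishes identically and there is nothing to prove, so let $v>0$.

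For (\ref{up}), put $w=f(\tau)\leq v$. If $y\geq\tau$, then $g(y)\leq wy$, so $g(y)-w(y-1)\leq w\leq v$. This suffices, since $(1+\tau)^2\geq4\tau$. If $1\leq y\leq\tau$, then $y\geq g(y)/v$ and $g(y)\leq g(\tau)=\tau w$. With $u=w/v\in[0,1]$, it follows that
\begin{equation}
g(y)-w(y-1)\leq g(y)(1-u)+w\leq v\big[(1+\tau)u-\tau u^2\big]\leq\frac{(1+\tau)^2}{4\tau}\,v.
\end{equation}

For (\ref{down}), let $p=(v-g(y))/(1-y)\geq0$ be the slope of the chord of $g$ over $[y,1]$. By concavity, $g(t)\leq v+(t-1)p$, so $f(t)\leq v/t+p$. Multiplying by $1-y\in(0,1]$, we get $f(t)(1-y)\leq v/t+v-g(y)$, which is (\ref{down}).
\end{proof}

Let $\bar x$ be balanced with threshold $\lambda$, and let $\rho\leq1$ be the minimum in (\ref{mainBound}). We claim that, for each $i$ and each $y\in[X_i^-,X_i^+]$,
\begin{equation}
g_i(y)\leq\frac1\rho\,g_i(x_i)+\lambda(y-x_i).
\label{key}
\end{equation}
This is clear for $y=x_i$. Three cases remain.

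\emph{Case $y>x_i=0$.} For small $b>0$, Eqs.~(\ref{sandwich}) and (\ref{balanced}) give $f_i(y)\leq f_i(tb)\leq\phi_i(b)\leq\lambda$. Hence $g_i(y)\leq\lambda y$.

\emph{Case $y>x_i>0$.} If $f_i(\tau x_i)\leq\lambda$, then (\ref{key}) follows from (\ref{up}). Otherwise, by continuity, $f_i(\tau b)>\lambda$ for all $b\in(x_i,y)$ close enough to $x_i$. Since $\phi_i(b)\leq\lambda$, definition (\ref{score}) forces $g_i'(b)\leq\lambda$. By concavity, $g_i(y)\leq g_i(b)+\lambda(y-b)$. Letting $b$ decrease to $x_i$ gives (\ref{key}).

\emph{Case $y<x_i$.} If $f_i(tx_i)\geq\lambda$, then (\ref{key}) follows from (\ref{down}), because $y-x_i<0$. Otherwise $f_i(ta)<\lambda$ for all $a\in(y,x_i)$ close enough to $x_i$. Since $\phi_i(a)\geq\lambda$, definition (\ref{score}) forces $g_i'(a)\geq\lambda$. By concavity, $g_i(y)\leq g_i(a)+\lambda(y-a)$. Letting $a$ increase to $x_i$ gives (\ref{key}).

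Now take any $\bar y\in B$ and sum (\ref{key}) over $i$, with $y=y_i$. The terms containing $\lambda$ cancel, since both configurations spend $X$. Thus $g(\bar y)\leq g(\bar x)/\rho$, and the theorem follows by taking the supremum over $\bar y$. \hfill$\square$

\section{Convergence of the tripled rule of three}
\label{appConv}

Here we prove Proposition~\ref{conv}. Put $\check g_i(x)=g_i(\min\{x,X\})$. This is a productivity function which agrees with $g_i$ on $[0,X]$, is positive for $x>0$, and satisfies $\check g_i(cx)\leq c^\alpha\check g_i(x)$ for $c\geq1$. Iteration (\ref{tripled}) makes the new $x_i$ proportional to $\check g_i(3x_i)$.

For configurations $\bar x,\bar y$ with positive entries, let $M=\max_ix_i/y_i$ and $m=\min_ix_i/y_i$, so that $m\leq1\leq M$. Hilbert's projective distance between them is $\ln(M/m)$ \cite{Birkhoff}. With this distance the positive configurations form a complete metric space, as taking logarithms identifies them with a finite-dimensional normed space. By monotonicity and the hypothesis,
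\begin{equation}
m^\alpha\leq\frac{\check g_i(3x_i)}{\check g_i(3y_i)}\leq M^\alpha .
\end{equation}
Normalization does not alter the distance, so (\ref{tripled}) is a contraction with constant $\alpha$. By Banach's theorem, the iterates converge exponentially fast to a fixed point with positive entries. At that point $\check g_i(3x_i)/(3x_i)$ does not depend on $i$. The fixed point is thus balanced for $\{\check g_i\}$ with $\tau=t=3$. Theorem~\ref{main} gives the bound $3/4$, because $\check g_i=g_i$ on all admissible budgets.

It remains to measure the numbers $g_i(z_i)$. Give player $i$ the weight $z_i\leq X$. Start with every player in a group of its own, and merge two groups whenever their combined weight is at most $X$. At the end, any two groups together weigh more than $X$. Since $\sum_iz_i\leq3X$, there are at most five groups. Devote one call to each group, awarding $z_i$ to its members and the remainder to a player outside it. If a group contains all the players, there is no remainder, because $z_i\geq x_i$. \hfill$\square$

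\section{Proof of Theorem \ref{static}}
\label{appStatic}

Write $x_i=x_i^\natural(g)$ and $\tilde x_i=x_i^\natural(h)$, and let $\phi_i$ and $\tilde\phi_i$ be the scores of $g_i$ and $h_i$. Since $t=\gamma\tau$, Eq.~(\ref{sandwich}) gives, for all $a>0$,
\begin{equation}
\tilde\phi_i(\gamma a)\leq\frac{h_i(ta)}{ta}\leq\frac{g_i(ta)}{ta}\leq\phi_i(a).
\label{compare}
\end{equation}

Suppose that $\sum_{i\in C}\tilde x_i>\gamma\sum_{i\in C}x_i$. Then $\tilde x_i>\gamma x_i$ for some $i\in C$. As $\gamma\geq1$ and the total budget is fixed, we also have $\tilde x_j<x_j$ for some $j\notin C$. Choose $a\in(x_i,\tilde x_i/\gamma)$ and $b\in(\tilde x_j,x_j)$.

We have $b\in(X_j^-,x_j)$ and $a\in(x_i,X_i^+)$. Lemma~\ref{exist}, applied to the population $g$, gives $\phi_j(b)\geq\phi_i(a)$, with equality only if $j<i$.

We also have $\gamma a\in(X_i^-,\tilde x_i)$ and $b\in(\tilde x_j,X_j^+)$. The same lemma, applied to the population $h$, gives $\tilde\phi_i(\gamma a)\geq\tilde\phi_j(b)=\phi_j(b)$, with equality only if $i<j$.

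At least one of these two inequalities is strict. Hence $\tilde\phi_i(\gamma a)>\phi_i(a)$, contradicting (\ref{compare}). \hfill$\square$

\section{Efficiency and security of the audit scheme}
\label{appAudit}

Here we prove Theorem~\ref{audit}. Let $\hat g_i^n$ be the function that step~4 would produce from exact data, that is, with $g_i(q^n_{i,r})$ in place of $D^n_{i,r}$. It depends on $\omega$, but not on the noise or on the strategies. Since $v-2/n\leq R_n(v)\leq v$ for $v\geq0$, we have
\begin{equation}
\hat g_i^n\leq g_i,\qquad \hat g_i^n(q^n_{i,r})\geq g_i(q^n_{i,r})-\frac2n\quad\text{for all }r.
\label{ideal}
\end{equation}

\subsection{Audits are eventually reliable}

Fix the set $C$ of dishonest players, possibly empty, together with their stocks and strategies. Put $s_i=0$ for $i\notin C$. Consider slot $(i,r)$ of the audit of stage $n$. Let $T$ be the number of calls before it, $L=2^n(T+1)$ its length, and $q=q^n_{i,r}$. We call the slot \emph{good} if
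\begin{align}
&\operatorname{dist}\big(ng_i(q)+\omega,\mathbb Z\big)>n^{-3},\label{E1}\\
&\Big|\frac1L\sum_{k=T+1}^{T+L}g_i^k-g_i(q)\Big|\leq\frac{n^{-4}}{2},\label{E2}\\
&\frac1L\Big(s_i+\sum_{k=1}^{T}g_i^k\Big)\leq\frac{n^{-4}}{2}.\label{E3}
\end{align}

Condition (\ref{E1}) fails with probability at most $2n^{-3}$. For the other two we condition on the draws of the agency, which fixes $T$. Within the slot, the differences $g_i^k-g_i(q)$ are martingale increments with variance at most $\sigma^2$. By Chebyshev's inequality, (\ref{E2}) fails with probability at most $4\sigma^2n^82^{-n}$. The bracket in (\ref{E3}) has mean at most $s_i+Tg_i(X)$. By Markov's inequality, (\ref{E3}) fails with probability at most $2(s_i+g_i(X))n^42^{-n}$.

Let $E_n$ be the event that all $N(n+1)$ slots of the audit of stage $n$ are good. By the union bound, $1-P(E_n)=O(n^{-2})$. By the Borel--Cantelli lemma, with probability one $E_n$ holds for all large $n$.

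In a good slot, (\ref{E1}) makes $R_n$ constant within distance $n^{-4}$ of $g_i(q)$. If $i$ is honest, (\ref{E2}) then gives $R_n(D^n_{i,r})=R_n(g_i(q))$. If $i\in C$, Eqs.~(\ref{declare}), (\ref{E2}) and (\ref{E3}) give $D^n_{i,r}\leq g_i(q)+n^{-4}$, so $R_n(D^n_{i,r})\leq R_n(g_i(q))$. Therefore, on $E_n$,
\begin{equation}
h_i^n=\hat g_i^n\ \text{ for }i\notin C,\qquad h_i^n\leq\hat g_i^n\ \text{ for }i\in C.
\label{reliable}
\end{equation}

\subsection{Proof of efficiency}

Let $C$ be empty and fix $\bar y\in B$. Let $y_i^n$ be the largest of the points $q^n_{i,r}$ not exceeding $y_i$. Then $g_i(y_i^n)\to g_i(y_i)$: this follows from continuity if $y_i>0$, and it is trivial if $y_i=0$.

Take a call $k$ in stage $n+1$. With probability at least $P(E_n)-1/(n+1)$, the event $E_n$ holds and $k$ lies outside the audit. In that case $\bar x^k=\bar x^\natural(\hat g^n)$, by (\ref{reliable}). Theorem~\ref{main} and Eq.~(\ref{ideal}) then give
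\begin{equation}
g(\bar x^k)\geq\sum_i\hat g_i^n(x_i^k)\geq\rho_\gamma\sum_i\hat g_i^n(y_i)\geq\rho_\gamma\sum_i\Big(g_i(y_i^n)-\frac2n\Big).
\end{equation}
In all other cases $g(\bar x^k)\geq0$. Hence $\liminf_k\langle g(\bar x^k)\rangle\geq\rho_\gamma\,g(\bar y)$, and (i) follows by taking the supremum over $\bar y$.

\subsection{Proof of security}

The honest and the dishonest runs share the draws of the agency, so they have the same audits and the same functions $\hat g_i^n$. During audits their awards coincide. With probability one, (\ref{reliable}) holds in both runs for all large $n$, with the empty coalition in the honest run. For such $n$, outside the audit of stage $n+1$, the honest run awards $\bar x^\natural(\hat g^n)$. The dishonest run awards $\bar x^\natural(h^n)$, with $h^n$ as in (\ref{reliable}). Theorem~\ref{static} now gives (ii).

Finally, (i) implies (\ref{efficiency}) with $\rho=\rho_\gamma$. Since the awards are bounded, (ii) with $C=\{i\}$ and Fatou's lemma give $\limsup_k\langle\tilde x_i^k-\gamma x_i^k\rangle\leq0$, which implies (\ref{secure}). \hfill$\square$

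\section{Proof of Theorem \ref{limit}}
\label{appLimit}

\subsection{Reduction to mean awards}

Fix a $\gamma$-secure policy with efficiency $\rho$; we may assume $0<\rho\leq1$. Take a finite family of noiseless populations with continuous productivity functions. By compactness of $B$, there is a sequence of horizons $K$ along which the honest averages $K^{-1}\sum_{k\leq K}\langle x_i^k\rangle$ converge for every player $i$ and every population $P$ in the family. Call the limits $m_i(P)$. They are non-negative and sum to $X$. By (\ref{efficiency}), Jensen's inequality and continuity,
\begin{equation}
\sum_ig_i(m_i(P))\geq\rho\,g^\star_P,
\label{meanEff}
\end{equation}
where $g_i$ are the functions of $P$ and $g_P^\star$ is its optimal productivity.

Suppose that $P'$, also in the family, arises from $P$ by replacing $g_i$ with a function $h_i$ such that $h_i\leq g_i$ on $[0,X]$. In population $P$, player $i$ may declare $h_i(x)$ whenever it is awarded $x$. The awards then have the same distribution as in the honest run of $P'$. So (\ref{secure}) implies
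\begin{equation}
m_i(P')\leq\gamma\,m_i(P).
\label{meanSec}
\end{equation}

\subsection{The case $\gamma=1$}

Choose the unit of money so that $X=1$, and let $0<\epsilon<1/2$. In population $P$, players $1$ and $2$ have the function $x^\epsilon$, and any other players produce nothing. For $i=1,2$, let $P_i$ be obtained by giving player $i$ the function $x^{1-\epsilon}$, which is at most $x^\epsilon$ on $[0,1]$.

For some $i\in\{1,2\}$ we have $m_i(P)\leq1/2$. By (\ref{meanSec}), $m_i(P_i)\leq1/2$. In $P_i$ the agency could award $1-\epsilon$ to player $i$ and $\epsilon$ to the other productive player. Hence (\ref{meanEff}) gives
\begin{equation}
\rho\left[(1-\epsilon)^{1-\epsilon}+\epsilon^\epsilon\right]\leq2^{\epsilon-1}+1.
\end{equation}
Letting $\epsilon\to0$, we obtain $\rho\leq3/4$.

\subsection{The general case}

Put $\theta=1/(1+\sqrt\gamma)$, and choose the unit of money so that $X$ is the integer $\lceil\theta N\rceil$. Fix $M\geq N$. For each set $A$ of at most $X$ players, let $P_A$ be the population in which the members of $A$ have the function $\min\{x,1\}$ and all other players have $\min\{Mx,1\}$.

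If $A$ is non-empty, the agency can afford to give $1/M$ to each player outside $A$ and $1-N/(M|A|)$ to each member of $A$. Hence $g^\star_{P_A}\geq N-N/M$. On the other hand, the left-hand side of (\ref{meanEff}) is at most $N-|A|+\sum_{i\in A}m_i(P_A)$. Setting $\ell=N-\rho(N-N/M)\geq0$, we conclude that
\begin{equation}
\sum_{i\in A}m_i(P_A)\geq|A|-\ell.
\label{loss}
\end{equation}
This also holds, trivially, when $A$ is empty.

Pick uniformly at random a set $A$ of $X-1$ players and a player $i\notin A$. By (\ref{loss}), the $N-X+1$ players outside $A$ together receive at most $1+\ell$ in $P_A$. So the average of $m_i(P_A)$ is at most $(1+\ell)/(N-X+1)$. Conditionally on $A'=A\cup\{i\}$, the player $i$ is uniform in $A'$. So, again by (\ref{loss}), the average of $m_i(P_{A'})$ is at least $1-\ell/X$. Averaging (\ref{meanSec}), we find
\begin{equation}
1-\frac\ell X\leq\gamma\,\frac{1+\ell}{N-X+1}.
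\end{equation}
Since $X\geq\theta N$ and $N-X+1\geq(1-\theta)N$, it follows that
\begin{equation}
1\leq\frac{1+\ell}{N}\left(\frac1\theta+\frac{\gamma}{1-\theta}\right)=\frac{1+\ell}{N}\,(1+\sqrt\gamma)^2.
\end{equation}
This holds for every $M\geq N$. As $M\to\infty$ we have $\ell\to N(1-\rho)$, and the inequality becomes $\rho\leq\rho_\gamma+1/N$. \hfill$\square$

\end{document}
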